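# A Short Analysis of Bounded Clique Partitioning for Monotone Submodular Costs with Exchange Properties

Claude

*Autonomous unpublished manuscript*

*Key words:* clique partitioning, bounded cardinality, submodular functions, approximation algorithms

## 1. Introduction

A partition of a graph into cliques of size at most $B$ can be obtained from any clique partition by sorting each clique and cutting it into blocks. Correa, Megow, Raman, and Suchan [5, Theorem 2.4] showed that this turns a $c$-approximation for the unbounded problem into a $(c+1)$-approximation for the bounded one, for nondecreasing submodular costs with two exchange properties. We give a short, self-contained proof that rests on an inequality for a single set of at most $B$ nodes. Under the same assumptions it gives the slightly better factor $c+1-c/B$.

An instance of PCliq$(G,f,B)$ consists of a graph $G=(V,E)$, an integer $B\ge1$, and a cost function $f:2^V\to\mathbb R_{\ge0}$ given by an oracle. A solution is a partition of $V$ into cliques with at most $B$ nodes each, and its cost is the sum of $f$ over these cliques. The least cost is $\mathsf{Opt}(G,f,B)$. We write $B=\infty$ when there is no size bound, and we abbreviate $X\cup\{u\}$ to $X+u$ and $f(\{u\})$ to $f(u)$.

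Throughout, $f$ is non-negative, nondecreasing and *submodular*, that is, $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. It also has the *exchange properties* of [5]: whenever $f(X)\ge f(Y)$ and $u,v\in V\setminus(X\cup Y)$,

$$f(X+u)+f(Y+v)\le f(X+v)+f(Y+u)\qquad\text{if } f(u)\ge f(v), \tag{E1}$$

$$f(X+u)\ge f(Y+u). \tag{E2}$$

Monotonicity belongs to the setting of [5], where the costs are treated as polymatroid rank functions. It is automatic when $f(\emptyset)=0$: for disjoint $X$ and $Y$, start from $f(X)\ge f(\emptyset)$ and add the elements of $Y$ to both sides by (E2). Remark 2.6 shows that it cannot be omitted.

Without a size bound, the problem already contains the $\mathcal{NP}$-hard clique cover problem. Gijswijt, Jost, and Queyranne [6] solve it in polynomial time on interval and circular arc graphs when $f$ is *value-polymatroidal*. This means that $f$ is nondecreasing, $f(\emptyset)=0$, and $f(X+u)-f(X)\le f(Y+u)-f(Y)$ whenever $f(X)\ge f(Y)$ and $u\notin X\cup Y$.

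With a size bound, unit costs were studied by Bodlaender and Jansen [3]. Bampis, Kononov, Lucarelli, and Milis [2] use sorting and cutting for bounded max-coloring of bipartite graphs. The proof of the general result, sketched in [5], has three ingredients: a comparison of sets whose elements dominate one another, a theorem that the greedy partition of a complete graph is optimal, and a charging scheme that maps the algorithm's blocks into that partition. Correa and Megow [4] published a journal version. We had access only to its abstract, so our comparison is with the argument of [5], and we claim no priority for the sharper factor.

We keep the first ingredient, proved below as Lemma 2.1, and need neither of the other two. Instead, each node gets an explicit price, and each clique is compared with the prices of its own nodes. No optimal partition is constructed or rearranged. Letting each node pay a $1/B$ share of a group's cost is an idea from tour partitioning in vehicle routing, due to Haimovich and Rinnooy Kan [7]; Altinkemer and Gavish [1] obtain a factor of the same form there. The additive lower bound in Lemma 2.2 follows the idea of the greedy algorithm for submodular functions on products of chains [8]. The proof of the main theorem uses no outside result.

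## 2. Our Results

### 2.1 A lower bound that ignores the graph

Number the nodes $1,\dots,n$ so that $f(1)\ge\dots\ge f(n)$. Extend $f$ to finite sets of positive integers by $f(S)=f(S\cap V)$. The following observation appears without proof in [5].

**Lemma 2.1.** Let $a_1,\dots,a_k$ and $b_1,\dots,b_k$ each be distinct positive integers, with $a_i\le b_i$ for all $i$. Then $f(\{b_1,\dots,b_k\})\le f(\{a_1,\dots,a_k\})$.

**Proof.** We have $f(S+b)\le f(S+a)$ whenever $a\le b$ and $a,b\notin S$. For $b>n$ this is monotonicity. For $b\le n$, start from $f(b)\le f(a)$ and add the elements of $S\cap V$ by (E2). Now replace each $a_i$ by $b_i$, in decreasing order of $a_i$. In this order no element is ever duplicated, so no step increases $f$. ∎

Define the *window* at $u$ by

$$W_u=\{u,u+1,\dots,u+B-1\}.$$

The price of node $u$ will be $f(W_u)/B$. To bound the prices, we use an additive function $p(S)=\sum_{u\in S}p(u)$ that agrees with $f$ on all windows:

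$$p(W_u)=f(W_u)\qquad\text{for all }u\ge1. \tag{1}$$

To obtain it, set $p(u)=f(\emptyset)/B$ for $u>n$, and solve (1) for $p(n),p(n-1),\dots,p(1)$ in turn.

**Lemma 2.2.** If $R$ is a non-empty set of positive integers that are distinct modulo $B$, then $p(R)\le f(R)$.

**Proof.** Note that $|R|\le B$. We use downward induction on $u=\min R$. If $u>n$, then $p(R)=|R|f(\emptyset)/B\le f(\emptyset)=f(R)$.

Otherwise let $v=u+B$, $X=W_u\setminus\{u\}$ and $Y=R\setminus\{u\}$. Neither $X$ nor $Y$ contains $u$ or $v$. We claim that

$$f(X+u)-f(X+v)\le f(Y+u)-f(Y+v). \tag{2}$$

The set $X$ consists of the first $B-1$ integers after $u$, and $Y$ consists of at most $B-1$ integers after $u$. Hence $f(X)\ge f(Y)$ by Lemma 2.1 and monotonicity. If $v\le n$, then (2) is (E1) for $X$ and $Y\cap V$. If $v>n$, then adding $v$ does not change $f$, and $Y\cap V\subseteq X\cap V$, so (2) is submodularity.

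Since $X+u=W_u$ and $X+v=W_{u+1}$, the left side of (2) equals $p(u)-p(v)$ by (1). The induction hypothesis applies to $Y+v$, and so

$$f(R)\ge f(Y+v)+p(u)-p(v)\ge p(Y+v)+p(u)-p(v)=p(R).\qquad∎$$

It follows that a set of at most $B$ nodes costs at least the sum of its prices.

**Theorem 2.3.** Every $Q\subseteq V$ with $1\le|Q|\le B$ satisfies $\ \sum_{q\in Q}f(W_q)\le B\,f(Q)$.

**Proof.** Let $Q=\{q_1,\dots,q_k\}$. Form a $k\times B$ array whose entry $(i,s)$ is the element of $W_{q_i}$ congruent to $i+s$ modulo $B$. Row $i$ lists the window $W_{q_i}$. The entries of each column $R_s$ are distinct modulo $B$ because $k\le B$, and the $i$-th entry is at least $q_i$. Summing $p$ by rows and by columns, and using (1), Lemma 2.2 and Lemma 2.1, we get

$$\sum_{i=1}^k f(W_{q_i})=\sum_{i=1}^k p(W_{q_i})=\sum_{s=1}^B p(R_s)\le\sum_{s=1}^B f(R_s)\le B\,f(Q).\qquad∎$$

Let $K$ be the complete graph on $V$. Summing Theorem 2.3 over the parts of an optimal partition of $K$ gives

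$$\frac1B\sum_{u\in V}f(W_u)\le\mathsf{Opt}(K,f,B). \tag{3}$$

### 2.2 A $(c+1-c/B)$-approximation for general graphs

We now analyze the algorithm of [5], with its greedy subroutine for complete graphs written out.

**Algorithm PART**

(i) Compute a solution $K_1,\dots,K_\ell$ of PCliq$(G,f,\infty)$.

(ii) Sort each $K_i$ by non-increasing $f(u)$ and cut the list into consecutive blocks of $B$ nodes, where the last block may be smaller. Output all blocks.

The output is feasible, and Step (ii) takes polynomial time.

**Theorem 2.4.** Let $f$ be non-negative, nondecreasing and submodular, and let it satisfy (E1) and (E2). If Step (i) uses a $c$-approximation algorithm for PCliq$(G,f,\infty)$, then the output of PART costs at most

$$\Bigl(1-\frac1B\Bigr)c\,\mathsf{Opt}(G,f,\infty)+\mathsf{Opt}(K,f,B)\ \le\ \Bigl(c+1-\frac cB\Bigr)\mathsf{Opt}(G,f,B).$$

In particular, PART is a $(c+1)$-approximation for PCliq$(G,f,B)$.

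**Proof.** The cliques $K_i$ are disjoint, so we may number $V$ consistently with the way Step (ii) breaks ties. Fix a clique $K_i=\{u_1<\dots<u_m\}$ with blocks $T_0,\dots,T_r$, so that $T_j$ begins at $u_{jB+1}$. By Lemma 2.1 and monotonicity,

$$f(T_j)\le f(W_u)\qquad\text{whenever }u\le\min T_j.$$

For $T_0$, apply this with $u=u_1$. For each $j\ge1$, apply it with the $B$ nodes $u_{(j-1)B+2},\dots,u_{jB+1}$. No node is used twice and $f\ge0$, so

$$f(T_0)+B\sum_{j=1}^r f(T_j)\le\sum_{u\in K_i}f(W_u).$$

Dividing by $B$ and using $f(T_0)\le f(K_i)$, we obtain

$$\sum_{j=0}^r f(T_j)\le\Bigl(1-\frac1B\Bigr)f(K_i)+\frac1B\sum_{u\in K_i}f(W_u).$$

Sum over $i$. The first bound follows from $\sum_i f(K_i)\le c\,\mathsf{Opt}(G,f,\infty)$ and (3). The second holds because PCliq$(G,f,\infty)$ and PCliq$(K,f,B)$ are both relaxations of PCliq$(G,f,B)$. ∎

The guarantee also holds if Step (ii) is replaced by any exact algorithm for PCliq$(K_i,f,B)$, since this cannot increase the cost. Using the exact algorithm of [6] in Step (i) gives $c=1$.

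**Corollary 2.5.** For value-polymatroidal $f$ satisfying (E1) and (E2), the problem PCliq$(G,f,B)$ has a $(2-1/B)$-approximation algorithm on interval graphs and circular arc graphs.

**Remark 2.6.** Without monotonicity, even the factor $c+1$ fails for PART. Let $G$ be a triangle $axy$ with a pendant edge $ab$, and let $B=2$. Set $f(S)=5,4,0$ when $|S\cap\{x,y\}|=0,1,2$, respectively. As a strictly decreasing concave function of $|S\cap\{x,y\}|$, this $f$ is submodular and satisfies (E1) and (E2). Every clique containing $b$ costs $5$, so $\{a,x,y\},\{b\}$ is an optimal choice in Step (i). Step (ii) then returns $\{a,x\},\{y\},\{b\}$ at cost $13$, whereas $\{a,b\},\{x,y\}$ costs $5$.
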